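# How Much Is a Contact Plan Worth? Prophet Inequalities for Age-Optimal Sampling and Routing under Intermittent Links and Energy Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Satellite links appear and disappear in patterns that are correlated over time and across routes. This paper asks how much predicting these patterns can reduce the Age of Information (AoI). A source sends updates, one at a time, over routes with different energy costs under an average energy constraint. One route is persistent, and the availability of the others is an arbitrary random process in slotted time. Delays are i.i.d. over time, independent of availability, and of finite variance. We compare the best causal policy with the best policy that knows all future availability. (i) If the routes share a new-better-than-used delay law, such as a constant or exponential one, the worst-case ratio of the two average ages is exactly

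$$\rho^\star=\min_{\sigma>1}\ \sigma\left[1-\frac1\pi\int_{-\infty}^{\infty}\ln\Big(1-\frac{\sin^2u}{\sigma u^2}\Big)du\right]\approx2.795 .$$

(ii) For arbitrary route-dependent delay laws the ratio is below $12.5$. Its worst case tends to $\rho^\star$ as delays become short relative to the update spacing that the budget permits. (iii) For stationary ergodic availability, an explicit threshold policy meets these upper bounds without knowing any availability statistics. (iv) For the penalty $\Delta^p$ and delays with finite $(p+1)$-th moments, the $p$-th root of the worst-case ratio is asymptotic to $p/\ln p$. The constant $\rho^\star$ comes from a Wiener–Hopf factorization, which yields both the policy and the worst-case systems.

## I. Introduction

### A. Background

The AoI at a monitor is the time since its newest sample was generated [2]. Sun et al. [3] showed how to choose sampling times over a single link with random delay. Atasayar, Li, Arı and Uysal [1] let the source also choose among terrestrial and satellite routes that differ in delay, energy cost and availability. They derived threshold structures for the optimal policy and an algorithm to compute it.

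### B. Motivation

In [1], the available set is redrawn independently after each delivery and stays fixed while the source waits. Real visibility windows, handovers and rain fades evolve on their own clock, and they have memory. Waiting may therefore bring a cheaper link, or it may lose the current one. This raises two difficulties:

- **(i) Modeling.** An optimal policy depends on the joint law of all links over all times, which is seldom known.
- **(ii) Prediction.** Space networks often distribute a *contact plan* that lists future link opportunities [4]. A terminal without one might spend its energy just before a cheap contact, or skip the last contact before a long outage.

One could expect the resulting loss to grow with the number of routes, the spread of their costs, or the memory of the links. We prove that for the average AoI it is bounded independently of all three.

### C. Related Works and Contributions

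- **System Model:** We keep the delay, energy and acknowledgment model of [1], and let availability be an arbitrary process indexed by time. The per-epoch model of [1] is indexed differently and is not a special case. The closest results on unpredictable links minimize the *sum* of age and update cost, without random delays. For a single cost, Tseng and Hsu [5] obtain an asymptotic competitive ratio of $e/(e-1)$, and Liu et al. [6] obtain $3$. For several costs, the bound in [5] carries the ratio of the largest cost to the smallest. Hsu and Tseng [7] prove linear growth in this ratio for algorithms that do not observe the current cost. Saurav and Vaze [8] treat renewal arrivals with a single cost. Here the causal policy sees the current links and must meet the *same energy budget* as its benchmark.

- **Solution Methodology:** We use the covering representation of age from [5] and the random-offset rounding used in [5], [12]. Imitating the decision probabilities of a benchmark is a standard idea in prophet inequalities [11]. The new ingredient is a sample-path inequality (Lemma 4), obtained by applying the classical Wiener–Hopf factorization [13] to the triangular kernel.

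- **Structural Results:** Theorems 1 and 2 identify $\rho^\star$ as the exact worst-case value of a contact plan in the two regimes stated in the abstract, and bound it by $12.5$ for all finite-variance delays. Theorem 3 treats power penalties. Theorem 4 removes the need for availability statistics when availability is stationary and ergodic.

- **Counter-Intuitive Insights:** In optimal stopping, no constant-factor prophet inequality holds under arbitrary dependence [9]. For cost minimization, none holds even for general i.i.d. variables [10]. Freshness involves both obstacles and still admits one. Moreover, in our worst-case systems, *one slot of lookahead* already yields nearly the full factor $\rho^\star$.

## II. System Model

### A. Intermittent Links and Contact Plans

There are $N<\infty$ routes. Transmissions may start at the *slots* $t=1,2,\dots$, and the slot length is our unit of time. Let $\mathcal R_t$ be the set of routes on which a transmission may start in slot $t$. At least one route is always available. The contact plan $(\mathcal R_t)_{t\ge1}$ is otherwise a random sequence with an arbitrary law. Let $\mathcal F_t$ be the $\sigma$-field generated by $\mathcal R_1,\dots,\mathcal R_t$.

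### B. Random Delays

A packet sent in slot $t$ on route $r$ has delay $Y_{t,r}\ge0$, distributed as $Y_r$. The vectors $(Y_{t,r})_r$ are i.i.d. over $t$ and independent of the contact plan. Their components may be dependent. Put $\mu_r=\mathbb EY_r$ and $m_r=\mathbb EY_r^2<\infty$.

Acknowledgments are instantaneous. At most one packet is sent per slot, and only once its predecessor has been delivered. The subscripts min and max refer to extremes over routes.

We measure residual delays by

$$\nu=\int_0^\infty\bar F(\ell)\,d\ell,\qquad \bar F(\ell)=\sup_{r,\ u\ge0}\mathbb P(Y_r>u+\ell\mid Y_r>u),$$

where conditioning on a null event gives $0$. Then $\mu_{\max}\le\nu\le\infty$. If all delays are at most $d$, then $\nu\le d$.

A law is *new better than used* (NBU) if $\mathbb P(Y>u+\ell)\le\mathbb P(Y>u)\mathbb P(Y>\ell)$ for all $u,\ell\ge0$. If all routes share an NBU law with mean $\mu$, then $\nu=\mu$.

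### C. Heterogeneous Energy Costs

Sampling costs $C_s>0$, and route $r$ draws power $G_r\ge0$ while busy. We charge the expected energy $e_r=C_s+G_r\mu_r$ when the packet is sent. Given an average power budget $E_{\max}>0$, define the *duty parameter*

$$\delta=\min\{1,\ \sqrt{m_{\max}}\,E_{\max}/e_{\min}\}.$$

It compares the largest root-mean-square delay with the shortest affordable mean spacing of updates.

### D. Age of Information

Packet $i$ is generated and sent at time $S_i$, has delay $Y_i$, and arrives at $D_i=S_i+Y_i$. We set $S_0=Y_0=D_0=0$. The age is $\Delta(t)=t-S_i$ on $[D_i,D_{i+1})$. For $p\ge1$, let

$$J^{(p)}_T=\mathbb E\int_0^T\Delta(t)^p\,dt .$$

Whenever $p$ appears, we assume $\mathbb EY_r^{p+1}<\infty$ for all $r$. We omit the superscript when $p=1$. Horizons $T$ are integers.

## III. Problem Formulation

A *causal* policy decides in slot $t$ from $\mathcal R_1,\dots,\mathcal R_t$, past acknowledgments and independent randomness. A *plan-aware* policy also sees the entire contact plan. Both may know all probability laws, and neither sees a delay before incurring it.

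The *schedule* of a policy consists of the indicators $\xi_{t,r}$ that it sends on route $r$ in slot $t$. We write $\xi_t=\sum_r\xi_{t,r}$.

**Problem 1** (Age minimization with an energy constraint).

$$\text{minimize }\limsup_{T\to\infty}\frac{J_T^{(p)}}T\quad\text{s.t.}\quad\limsup_{T\to\infty}\frac1T\sum_{t<T}\sum_re_r\,\mathbb E\xi_{t,r}\le E_{\max}.$$

Let $\lambda^{(p)}_{\rm ca}$ and $\lambda^{(p)}_{\rm pl}$ be the infima over causal and plan-aware policies. We study the ratio $\lambda^{(p)}_{\rm ca}/\lambda^{(p)}_{\rm pl}$.

### A. Fractional Schedules

For a sequence $x_t\in[0,1]$ and real $0\le s\le t$, let $x(s,t]$ be the sum of $x_u$ over the slots $u\in(s,t]$. Put $A_t=x(0,t]$ and $K(a)=(1-|a|)^+$, and define

$$\Phi_T^{(p)}(x)=\iint_{0\le s<t\le T}p(t-s)^{p-1}K\big(x(s,t]\big)\,ds\,dt .$$

In particular,

$$\Phi_T(x)=\frac12\sum_{i,j=0}^{T-1}K(A_i-A_j).\tag{1}$$

If $x$ is binary, its ones cut $[0,T]$ into *gaps* of lengths $g_j$, and $\Phi_T^{(p)}(x)=\sum_jg_j^{p+1}/(p+1)$.

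A *fractional schedule* consists of $\mathcal F_t$-measurable variables $x_{t,r}\ge0$ that vanish for $r\notin\mathcal R_t$ and satisfy $x_t=\sum_rx_{t,r}\le1$. For a fractional schedule, and likewise for the schedule of any policy, put

$$V_T^{(p)}(x)=\mathbb E\Phi_T^{(p)}(x),\qquad B_T^{(p)}(x)=\sum_{t<T}\sum_r\frac{\mathbb EY_r^{p+1}}{p+1}\,\mathbb Ex_{t,r}.$$

### B. From Fractional Schedules to Policies

The *rounding* of $x$ is the following causal policy. Draw $U$ uniformly from $[0,1)$, once. Mark slot $t$ if $(A_{t-1},A_t]$ meets $U+\mathbb Z$. In a marked slot, select route $r$ with probability $x_{t,r}/x_t$, and send on it unless a packet is still in flight.

**Lemma 1.** *The rounding of $x$ uses route $r$ in slot $t$ with probability at most $\mathbb Ex_{t,r}$. With $V=V_T^{(p)}(x)$ and $B=B_T^{(p)}(x)$, it satisfies*

$$J_T^{(p)}\le\big(V^{\frac1{p+1}}+2B^{\frac1{p+1}}\big)^{p+1}-B .\tag{2}$$

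*For $p=1$ the right side equals $V+4\sqrt{VB}+3B$, and in addition*

$$J_T\le V_T(x)+2\nu T.\tag{3}$$

*Proof.* See Appendix A. ∎

**Lemma 2.** *Let $\xi$ be the schedule of a feasible plan-aware policy with finite objective value $\lambda$. Then $V_T^{(p)}(\xi)$ and $B_T^{(p)}(\xi)$ are both at most $\lambda T+o(T)$. For $p=1$,*

$$V_T(\xi)\le(\lambda-\mu_{\min})T+o(T),\qquad B_T(\xi)\le\delta^2\lambda T+o(T).$$

*Proof.* See Appendix B. ∎

## IV. Main Results

### A. The Value of a Contact Plan for Average AoI

Let $K^{*n}$ be the $n$-fold convolution of $K$, and put

$$\kappa_n=K^{*n}(0)=\frac1\pi\int_{-\infty}^\infty\Big(\frac{\sin u}u\Big)^{2n}du,\qquad\rho(\sigma)=\sigma+\sum_{n\ge1}\frac{\kappa_n}n\sigma^{1-n}\quad(\sigma>1).$$

Summing under the integral gives the expression in the abstract. The series $\sum_n\kappa_n$ diverges, because $1/(1-u^{-2}\sin^2u)$ is not integrable at $0$. Hence

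$$\rho'(\sigma)=1-\sum_{n\ge2}(1-1/n)\,\kappa_n\sigma^{-n}$$

increases continuously from $-\infty$ to $1$. So $\rho$ has a unique minimizer $\sigma^\star$, and we set $\rho^\star=\rho(\sigma^\star)$.

Numerically, $\sigma^\star\approx1.26$ and $\rho^\star\approx2.795$. The proofs use only $2<\rho^\star<2.8$. The lower bound follows from $\kappa_1=1$. For the upper bound, $\kappa_2,\dots,\kappa_8$, rounded up, are

$$0.6667,\ \ 0.55,\ \ 0.4794,\ \ 0.4305,\ \ 0.3940,\ \ 0.3654,\ \ 0.3423 .$$

Using $\kappa_n\le\kappa_8$ for $n\ge8$ gives $\rho(5/4)<2.8$.

**Theorem 1.** *Consider any contact-plan law and any feasible plan-aware policy with average AoI $\lambda<\infty$. There is a causal policy that uses each route in each slot with no greater probability, and whose average AoI $\lambda'$ satisfies both*

$$\lambda'\le(\sqrt{\rho^\star}+\delta)(\sqrt{\rho^\star}+3\delta)\,\lambda,\tag{4}$$

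$$\lambda'\le\rho^\star(\lambda-\mu_{\min})+2\nu .\tag{5}$$

*In particular, (4) and (5) hold with $(\lambda',\lambda)=(\lambda_{\rm ca},\lambda_{\rm pl})$.*

**Theorem 2.** *For every $\varepsilon>0$ there is a system with unit delays and $\delta<\varepsilon$, whose contact plan is a stationary irreducible finite-state Markov chain, such that*

$$\lambda_{\rm ca}\ge(\rho^\star-\varepsilon)\lambda_{\rm pl}.$$

*This gap is achieved by a plan-aware policy that looks only one slot ahead.*

Both theorems are proved in Section VI.

**Corollary 1.** *The supremum of $\lambda_{\rm ca}/\lambda_{\rm pl}$*

1. *equals $\rho^\star$ over systems whose routes share an NBU delay law;*
2. *tends to $\rho^\star$ over systems with $\delta\le\delta_0$, as $\delta_0\downarrow0$;*
3. *lies in $[\rho^\star,12.5)$ over all systems.*

*Proof.* Theorem 2 gives the lower bounds. In case 1 we have $\nu=\mu_{\min}$, so (5) and $\rho^\star>2$ give the upper bound. The other two upper bounds follow from (4). ∎

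**Remark 1.** Theorem 1 compares usage slot by slot and route by route. It therefore also holds under separate average budgets for the routes.

### B. Non-Linear Age Penalties

Let $C_p$ be the supremum of $\lambda^{(p)}_{\rm ca}/\lambda^{(p)}_{\rm pl}$ over all systems with finite $(p+1)$-th delay moments. Put $s_p=\sum_{j\ge1}(j!)^{-1/(p+1)}$.

**Theorem 3.** *For every $p\ge1$ we have $C_p\le(s_p+2)^{p+1}$. As $p\to\infty$,*

$$C_p^{1/p}=(1+o(1))\,\frac p{\ln p}.$$

*Proof.* See Appendix E. ∎

A contact plan can thus be far more valuable for high moments of the age than for its mean. The same order $p/\ln p$ occurs in Rosenthal's moment inequality [15].

## V. A Policy without Availability Statistics

The causal policy of Theorem 1 is built from the law of the contact plan. We now remove this dependence. The following factorization supplies the filter that the new policy uses.

**Lemma 3.** *For each $\sigma>1$ there is a continuous non-increasing function $k:[0,\infty)\to[0,\infty)$, vanishing on $[1,\infty)$, such that*

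$$\frac{K(a)}\sigma=k(a)-\int_0^\infty k(y)k(a+y)\,dy,\qquad a\ge0.\tag{6}$$

*Extend $k$ by zero to $a<0$, and put $\varphi=\sum_{n\ge1}k^{*n}$. Then*

$$\sigma(1+k(0))=\rho(\sigma),\qquad\int\varphi^2=1-\rho'(\sigma).\tag{7}$$

*Proof.* See Appendix C, which also gives an iteration converging to $k$. ∎

**Algorithm 1** (Filtered-age threshold policy).

*Input:* $E_{\max}$, the numbers $e_r$ and $m_r$, a weight $\gamma\ge0$, and the function $k$ for $\sigma=\sigma^\star$.

*Initialize:* $A_0=0$, $c_1=0$, and $U$ uniform on $[0,1)$.

In each slot $t$:

1. Choose $r_t\in\mathcal R_t$ minimizing $c_te_r+\gamma m_r/2$. Call the minimum $\pi_t$.
2. Let $x_t$ be the smallest $z\in[0,1]$ such that
$$\frac{\sigma^\star}2\Big(\sum_{i=0}^{t-1}k(A_{t-1}+z-A_i)\Big)^2\le\pi_t .$$
Set $A_t=A_{t-1}+x_t$.
3. Send on $r_t$ if $(A_{t-1},A_t]$ meets $U+\mathbb Z$ and no packet is in flight.
4. Set $c_{t+1}=\big(c_t+(e_{r_t}x_t-E_{\max})/\sqrt t\,\big)^+$.

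Step 2 is well defined because $z=1$ always qualifies. Step 4 is the usual multiplier update for an average constraint [14].

**Theorem 4.** *Suppose the contact plan is stationary and ergodic. Then Algorithm 1 satisfies the energy constraint. With $\gamma=0$, its average AoI satisfies (5) for $\lambda=\lambda_{\rm pl}$. With*

$$\gamma=\frac{3+2/\theta}{1+2\theta},\qquad\theta=\frac{\delta}{\sqrt{\rho^\star}},$$

*it satisfies (4) for $\lambda=\lambda_{\rm pl}$. If $\delta=0$, take $\gamma=0$.*

*Proof.* See Appendix F. ∎

## VI. Proof of the Sharp Prophet Inequality

### A. The Upper Bound

For a sequence $x$, define the *filtered age* by $h_0=0$ and $h_t=\sum_{i=0}^{t-1}k(A_t-A_i)$. It depends only on $x_1,\dots,x_t$.

**Lemma 4.** *For every sequence $x$ in $[0,1]$, every binary sequence $\zeta$, and every $T$,*

$$\Phi_T(x)+\frac\sigma2\sum_{t=1}^{T-1}(x_t-\zeta_t)\,h_t^2\le\rho(\sigma)\,\Phi_T(\zeta).\tag{8}$$

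*Proof.* Let $H(a)=\sum_{i=0}^{T-1}k(a-A_i)$. Apply (6) at $|A_i-A_j|$ and sum over $0\le i,j<T$. By (1),

$$\frac2\sigma\Phi_T(x)+\int H^2=\sum_{t=0}^{T-1}\big(k(0)+2h_t\big).\tag{9}$$

Since $k$ is non-increasing on $[0,\infty)$, we have $H\ge h_t$ on $(A_{t-1},A_t)$ for $1\le t<T$. Therefore

$$\int H^2\ge\sum_{t=1}^{T-1}x_th_t^2 .$$

The same monotonicity gives $h_{t+1}\le h_t+k(0)$. On a gap $[s,s+g]$ of $\zeta$, it follows that

$$\sum_{t=s}^{s+g-1}\big(k(0)+2h_t\big)\le2gh_s+k(0)g^2\le h_s^2+(1+k(0))g^2 .$$

Each gap starts either at $0$, where $h_0=0$, or at a slot $s<T$ with $\zeta_s=1$. So the right side of (9) is at most $\sum_{t=1}^{T-1}\zeta_th_t^2+2(1+k(0))\Phi_T(\zeta)$. Multiply by $\sigma/2$ and use (7). ∎

*Proof of Theorem 1.* Let $\xi$ be the schedule of the plan-aware policy, and put

$$x_{t,r}=\mathbb E[\xi_{t,r}\mid\mathcal F_t].\tag{10}$$

This is a fractional schedule with $\mathbb Ex_{t,r}=\mathbb E\xi_{t,r}$, so $B_T(x)=B_T(\xi)$.

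Apply Lemma 4 on each sample path with $\zeta=\xi$ and $\sigma=\sigma^\star$. The variable $h_t$ is bounded and $\mathcal F_t$-measurable, so $\mathbb E[(x_t-\xi_t)h_t^2]=0$. Hence, for every $T$,

$$V_T(x)\le\rho^\star V_T(\xi).$$

Now round $x$. Lemma 1 gives the usage bound, and hence feasibility. Lemma 2 and (2) give (4). Lemma 2 and (3) give (5). ∎

### B. The Lower Bound

In our worst-case systems, contacts come in short bursts that end without warning. A policy with lookahead sends in the last slot of each burst. A causal policy cannot tell which slot that is.

Fix integers $b\ge1$ and $q\ge2$. Let $w_1,\dots,w_b$ be independent copies of $\min\{X,q\}/q$, where $X$ is geometric on $\{1,2,\dots\}$ with success probability $1/q$. Put $\Gamma_n=w_1+\dots+w_n$ and $\Gamma_0=0$.

Let $g_0=1$, and let each $g_n\ge0$ be a function of $w_1,\dots,w_n$. Lay intervals $I_0,\dots,I_b$ of lengths $g_0,\dots,g_b$ end to end, and set

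$$W=\mathbb E\sum_{i\le j}K(\Gamma_j-\Gamma_i)\iint_{s\in I_i,\ t\in I_j,\ s<t}p(t-s)^{p-1}ds\,dt,\qquad W_0=\sum_{n=0}^b\frac{\mathbb Eg_n^{p+1}}{p+1}.$$

**Lemma 5.** *For every $\varepsilon>0$ there is a system of the kind described in Theorem 2 with $\lambda^{(p)}_{\rm ca}\ge(W/W_0-\varepsilon)\lambda^{(p)}_{\rm pl}$. The gap is achieved with one slot of lookahead.*

*Proof.* See Appendix D. ∎

The step $2gh_s\le h_s^2+g^2$ in Lemma 4 is tight when each gap equals the filtered age at its start. We choose the $g_n$ accordingly.

**Lemma 6.** *Let $\sigma>\sigma^\star$. Let $\Gamma_1<\Gamma_2<\cdots$ be a unit-rate Poisson process on $(0,\infty)$, with $\Gamma_0=0$, and define*

$$g_0=1,\qquad g_n=\sum_{i<n}k(\Gamma_n-\Gamma_i)\,g_i .\tag{11}$$

*Then $M=\sum_{n\ge0}\mathbb Eg_n^2$ equals $1/\rho'(\sigma)$, and*

$$\frac1M\,\mathbb E\sum_{i,j\ge0}g_ig_jK(\Gamma_i-\Gamma_j)=\rho(\sigma)-\sigma\rho'(\sigma).\tag{12}$$

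*Proof.* For $a>0$ put $u(a)=\sum_{i:\,\Gamma_i<a}g_ik(a-\Gamma_i)$, so that $g_n=u(\Gamma_n)$ for $n\ge1$. Unfolding (11) writes $u(a)$ as the sum of

$$k(a_1)k(a_2-a_1)\cdots k(a-a_j)$$

over all chains $0<a_1<\dots<a_j<a$ of Poisson points. The empty chain contributes $k(a)$. Thus $u(a)^2$ is a sum over pairs of chains.

We use the Mecke formula [16, Ch. 4]: the expected sum of a non-negative function over tuples of distinct Poisson points equals its Lebesgue integral. Group the pairs of chains by their common points. These cut $(0,a)$ into $l\ge1$ intervals. On an interval of length $y$, summing and integrating over the remaining points of each chain gives $\varphi(y)$. Therefore

$$\mathbb Eu(a)^2=\sum_{l\ge1}(\varphi^2)^{*l}(a).$$

The same formula applies when $a$ is itself summed over the Poisson points. Since $\rho'(\sigma)>0$, (7) gives

$$M-1=\mathbb E\int u^2=\sum_{l\ge1}\Big(\int\varphi^2\Big)^l=\frac1{\rho'(\sigma)}-1 .$$

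Next, apply (6) at $|\Gamma_i-\Gamma_j|$, multiply by $g_ig_j$, and sum. By (11),

$$\frac1\sigma\sum_{i,j}g_ig_jK(\Gamma_i-\Gamma_j)+\int u^2=k(0)\sum_{n\ge0}g_n^2+2\sum_{n\ge1}g_n^2 .$$

The double sum therefore has mean $\sigma(1+k(0))M-\sigma=\rho(\sigma)M-\sigma$. Dividing by $M$ gives (12). ∎

*Proof of Theorem 2.* Apply Lemma 5 with $p=1$ and with $g_n$ given by (11). Then

$$2W=\mathbb E\sum_{i,j\le b}g_ig_jK(\Gamma_i-\Gamma_j),\qquad2W_0=\mathbb E\sum_{n\le b}g_n^2 .$$

Because $k$ and $K$ vanish on $[1,\infty)$, both sums are continuous functions of the truncated increments $\min\{\Gamma_n-\Gamma_{n-1},1\}$. As $q\to\infty$, these converge in law to the truncated increments of the Poisson process.

Let $q\to\infty$, and then let $b\to\infty$ using monotone convergence. The ratio $W/W_0$ tends to (12). Finally, let $\sigma\downarrow\sigma^\star$. Since $\rho'(\sigma^\star)=0$, the limit is $\rho^\star$. ∎

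## VII. Conclusion

Under an average energy constraint, complete knowledge of future link availability improves the average AoI by at most a constant factor, however the links are correlated. The worst-case factor is exactly $\rho^\star\approx2.795$ for routes with a common NBU delay law and in the limit of a small duty parameter. For stationary ergodic links, a threshold on a filtered age achieves these guarantees without a link model.

We have not determined the exact constant for unrestricted route-dependent delays, which lies between $\rho^\star$ and $12.5$. Our worst-case systems also use many routes, so the best constant for a fixed $N$ remains open.

## Appendix A: Proof of Lemma 1

Let $\eta_t$ indicate that slot $t$ is marked. Given the contact plan, slot $t$ is marked and assigned route $r$ with probability $x_{t,r}$. This proves the usage bound. Likewise, $(s,t]$ contains no mark with probability $K(x(s,t])$. Hence $\mathbb E\Phi_T^{(p)}(\eta)=V$.

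**Part 1: Proof of (2).** Let $S_1<\dots<S_n$ be the transmission times before $T$. For this part, put $S_{n+1}=T$ and $Y_{n+1}=0$. Define $Z_i=(S_{i+1}-D_i)^+$ for $0\le i\le n$. Integrating the age between deliveries gives

$$\int_0^T\Delta^p\,dt\le\sum_{i=0}^n\frac{(Y_i+Z_i+Y_{i+1})^{p+1}-Y_i^{p+1}}{p+1}.$$

Define a norm by $\|u\|^{p+1}=\mathbb E\sum_{i=0}^n|u_i|^{p+1}/(p+1)$. The open idle intervals contain no marks and are separated by marks. They therefore lie in distinct gaps of $\eta$, so $\|Z\|^{p+1}\le V$. The decision in slot $t$ is independent of $Y_{t,r}$, so $\|Y\|^{p+1}\le B$.

Minkowski's inequality gives $J_T^{(p)}\le(\|Z\|+2\|Y\|)^{p+1}-\|Y\|^{p+1}$. The right side increases in both norms, which proves (2).

**Part 2: Proof of (3).** While packet $i$ is in flight, the age exceeds $t-S_i$ by $S_i-S_{i-1}$. So any policy with schedule $\xi$ satisfies

$$\int_0^T\Delta\,dt=\Phi_T(\xi)+\sum_{i\ge1:\,S_i<T}(S_i-S_{i-1})\min\{Y_i,T-S_i\}.\tag{13}$$

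Given its route and the past, $Y_i$ has mean at most $\mu_{\max}\le\nu$. The last sum thus has mean at most $\nu T$.

For a marked slot $s$, let $\epsilon_s$ be the time since the latest transmission at or before $s$. Then $\Phi_T(\xi)-\Phi_T(\eta)$ is the sum, over marks $s<T$, of $\epsilon_s$ times the length of the gap of $\eta$ starting at $s$.

Condition on all marks and their routes $r_t$, which are independent of the delays. For an integer $\ell\ge1$,

$$\mathbb P(\epsilon_s\ge\ell)=\sum_{t\le s-\ell}\mathbb P(\xi_t=1)\mathbb P(Y_{r_t}>s-t)\le\bar F(\ell)\sum_{t\le s-\ell}\mathbb P(\xi_t=1)\mathbb P(Y_{r_t}>s-\ell-t),$$

where the sums run over marked slots. The last sum is the probability that a packet is in flight at time $s-\ell$, so it is at most $1$. Hence $\mathbb E\epsilon_s\le\sum_{\ell\ge1}\bar F(\ell)\le\nu$. It follows that $\mathbb E\Phi_T(\xi)\le V_T(x)+\nu T$, which proves (3). ∎

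## Appendix B: Proof of Lemma 2

The age is at least the time since the last transmission, so $V_T^{(p)}\le J_T^{(p)}$. The gap following $S_i$ has length at least $\min\{Y_i,T-S_i\}$. Therefore

$$B_T^{(p)}\le V_T^{(p)}+\sum_{j=1}^T\max_r\mathbb E\big[Y_r^{p+1}-\min\{Y_r,j\}^{p+1}\big]=V_T^{(p)}+o(T).$$

Now let $p=1$ and fix $L>0$. The last sampling time not exceeding $T-L$ is at least $T-L-\sqrt{2\Phi_T(\xi)}$. By (13),

$$J_T\ge V_T+\big(T-L-\sqrt{2V_T}\big)\min_r\mathbb E\min\{Y_r,L\}.$$

Since $V_T=O(T)$, letting $T\to\infty$ and then $L\to\infty$ gives the bound on $V_T$.

Finally, let $n_T$ be the expected number of transmissions before $T$, and put $f=E_{\max}/e_{\min}$. Feasibility gives $n_T\le fT+o(T)$. The Cauchy–Schwarz and Jensen inequalities give $V_T\ge T^2/(2n_T+2)$, so $\lambda\ge1/(2f)$. Hence

$$B_T\le m_{\max}fT/2+o(T)\le m_{\max}f^2\lambda T+o(T).$$

Together with $B_T\le\lambda T+o(T)$, this gives the bound on $B_T$. ∎

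## Appendix C: Proof of Lemma 3

Start from $k_0=0$ and iterate, for $a\ge0$,

$$k_{n+1}(a)=K(a)/\sigma+\int_0^\infty k_n(y)k_n(a+y)\,dy .$$

By induction, the $k_n$ increase with $n$, are non-increasing in $a$, and vanish on $[1,\infty)$. Their integrals satisfy $\alpha_{n+1}=1/(2\sigma)+\alpha_n^2/2$. Hence $\alpha_n\le\alpha:=1-\sqrt{1-1/\sigma}<1$.

Also $k_{n+1}(0)\le1/\sigma+\alpha k_n(0)$, so the sequence is bounded. By monotone convergence its limit $k$ solves (6). The autocorrelation of an $L^2$ function is continuous, so $k$ is continuous on $[0,\infty)$.

Write $\check k(a)=k(-a)$, and similarly $\check\varphi$. Then (6) says that $K/\sigma=k+\check k-k*\check k$ almost everywhere. In terms of Fourier transforms,

$$1-\hat K/\sigma=|1-\hat k|^2 .$$

Here $0\le\hat K\le1$ and $|\hat k|\le\alpha$. Expanding the logarithm and the reciprocal of both sides gives two identities in $L^1$:

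$$\sum_{n\ge1}\frac{K^{*n}}{n\sigma^n}=\sum_{n\ge1}\frac{k^{*n}+\check k^{*n}}n,\qquad\sum_{n\ge1}\frac{K^{*n}}{\sigma^n}=\varphi+\check\varphi+\varphi*\check\varphi .$$

The series converge uniformly, since $K^{*n}\le1$ and $k^{*n}\le k(0)\alpha^{n-1}$. All terms are continuous on $(0,\infty)$, and $k^{*n}(0+)=0$ for $n\ge2$. Letting $a\downarrow0$ gives

$$\sum_{n\ge1}\frac{\kappa_n}{n\sigma^n}=k(0),\qquad\sum_{n\ge1}\frac{\kappa_n}{\sigma^n}=k(0)+\int\varphi^2 .$$

Comparing with the series for $\rho$ and $\rho'$ proves (7). ∎

## Appendix D: Proof of Lemma 5

We omit the superscript $(p)$.

**Part 1: The contact plan.** Let $L$ be large. Time is divided into i.i.d. *episodes*. An episode starts with an *opening* slot, followed by $\lceil Lg_0\rceil+1$ *quiet* slots. Then, for $n=1,\dots,b$, it has a *burst* of $qw_n$ slots, followed by $\lceil Lg_n\rceil+1$ quiet slots. Number its slots $0,\dots,\tau-1$. Then $L\le\tau=O(L)$.

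Let the state $v_u$ be the list of slot types from the opening slot through slot $u$. Over successive episodes the states form an irreducible finite Markov chain, which we start in stationarity. Introduce one route for each state $v$, available exactly in that state, and one persistent route. All delays equal $1$.

Let $\xi_u=1$ in the opening slot and in the last slot of each burst, and $\xi_u=0$ elsewhere. This is determined by the current and next available sets.

Put $x_u=\mathbb E[\xi_u\mid v_u]$. It equals $0$ in quiet slots, $1/q$ in the first $q-1$ positions of a burst, and $1$ in position $q$. So burst $n$ has total mass $w_n$ if $w_n<1$, and mass at least $1$ otherwise.

Consequently, $K(x(s,t])=K(\Gamma_j-\Gamma_i)$ when $s$ and $t$ lie in quiet stretches $i\le j$. There are at most $bq+1$ other slots, so as $L\to\infty$,

$$\mathbb E\Phi_\tau(x)=L^{p+1}(W+o(1)),\qquad\mathbb E\Phi_\tau(\xi)=L^{p+1}(W_0+o(1)).$$

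**Part 2: The energy costs.** Define

$$\Theta_u=\iint_{0\le s<u\le t\le\tau}p(t-s)^{p-1}\mathbf 1\{x(s,t]<1\}\,ds\,dt .$$

For $a,y\ge0$ we have $K(y)\ge K(a)-\mathbf 1\{a<1\}(y-a)$. Hence every binary sequence $\zeta$ satisfies

$$\Phi_\tau(\zeta)+\sum_{u<\tau}\Theta_u\zeta_u\ge\Phi_\tau(x)+\sum_{u<\tau}\Theta_ux_u .\tag{14}$$

Set $C_s=L^{p+1/2}$ and $G_v=\mathbb E[\Theta_u\mid v_u=v]$. The persistent route has power $\max_vG_v$. Let $E_{\max}$ be the average power used by sending on route $v_u$ whenever $\xi_u=1$, so that

$$E_{\max}\,\mathbb E\tau=(b+1)C_s+\mathbb E\sum_{u<\tau}G_{v_u}\xi_u .$$

This policy is feasible and looks one slot ahead. Between deliveries its age rises from $1$ to one more than the gap length. Its average penalty is therefore $L^{p+1}(W_0+o(1))/\mathbb E\tau$.

Since $G_v=O(L^{p+1})$, we have $E_{\max}=O(L^p)$ and $\delta=O(L^{-1/2})$.

**Part 3: Causal policies.** Let $\zeta_u$ be the decisions of a feasible causal policy in any one complete episode. Given everything it knows in slot $u$, the law of that episode depends only on $v_u$. Hence $\mathbb E\sum_u\Theta_u\zeta_u=\mathbb E\sum_uG_{v_u}\zeta_u$, which is at most its expected energy in the episode. Similarly,

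$$\mathbb E\sum_u\Theta_ux_u=\mathbb E\sum_uG_{v_u}x_u=\mathbb E\sum_uG_{v_u}\xi_u .$$

Taking expectations in (14), we obtain

$$\mathbb E\big[\Phi_\tau(\zeta)+\text{energy}\big]\ge\mathbb E\Phi_\tau(x)+E_{\max}\mathbb E\tau-(b+1)C_s .$$

The true age penalty during the episode is at least $\Phi_\tau(\zeta)$.

Sum over the first $\lfloor(1-\varepsilon')T/\mathbb E\tau\rfloor$ complete episodes. They end before $T$ with probability tending to $1$. The bracketed quantity is bounded, so the exceptional event contributes $o(T)$. Subtract the energy constraint, then let $T\to\infty$ and $\varepsilon'\downarrow0$. This gives

$$\lambda_{\rm ca}\ge\frac{\mathbb E\Phi_\tau(x)-(b+1)C_s}{\mathbb E\tau}=\frac{L^{p+1}(W+o(1))}{\mathbb E\tau}.$$

Taking $L$ large completes the proof. ∎

## Appendix E: Proof of Theorem 3

**Part 1: Upper bound.** Take a feasible plan-aware policy with finite objective, and define $x$ by (10). Fix a real $s\ge0$ and put $\psi_u=K(x(s,u])$, which is non-increasing in $u$. For $s\le u\le t$ and an integer $j\ge1$,

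$$\psi_t^j\le\mathbf 1\{\xi(u,t]=0\}+\sum_{v\in(u,t]}\psi_v^j\,\xi_v .$$

For each slot $v$, the variable $\psi_v$ is $\mathcal F_v$-measurable. We may therefore replace $\xi_v$ by $x_v$ in expectation. By monotonicity,

$$\sum_{v\in(u,t]}\psi_v^jx_v\le\int_{x(s,u]}^\infty K(a)^j\,da=\frac{\psi_u^{j+1}}{j+1}.$$

Thus

$$\mathbb E\psi_t^j\le\mathbb P(\xi(u,t]=0)+\frac{\mathbb E\psi_u^{j+1}}{j+1}.\tag{15}$$

Put $\omega_j=(j!)^{-1/(p+1)}/s_p$, so that $\sum_j\omega_j=1$. Let $t_0=t$ and $t_j=t_{j-1}-\omega_j(t-s)$. After $n$ applications of (15) the remainder is at most $1/(n+1)!$. Hence

$$\mathbb EK(x(s,t])\le\sum_{j\ge1}\frac1{j!}\,\mathbb P\big(\xi(t_j,t_{j-1}]=0\big).$$

The linear map $(s,t)\mapsto(t_j,t_{j-1})$ sends the triangle $0\le s<t\le T$ into itself. It has Jacobian $\omega_j$ and multiplies $t-s$ by $\omega_j$. Integrating against $p(t-s)^{p-1}$ gives

$$V_T^{(p)}(x)\le\sum_{j\ge1}\frac{\omega_j^{-p}}{j!}\,V_T^{(p)}(\xi)=s_p^{p+1}V_T^{(p)}(\xi).$$

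Since $B_T^{(p)}(x)=B_T^{(p)}(\xi)$, Lemmas 1 and 2 yield $C_p\le(s_p+2)^{p+1}$.

For large $p$, let $j_0=\lceil p/\ln^2p\rceil$. For $j\ge j_0$ we have $j!\ge(j_0/e)^j$, so

$$s_p\le j_0+\frac{p+1}{\ln(j_0/e)}=(1+o(1))\frac p{\ln p}.$$

**Part 2: Lower bound.** In Lemma 5, take $b=\lceil p\rceil$, $q=2b$, and

$$g_n=q^{n/(p+1)}\,\mathbf 1\{w_1=\dots=w_n=1/q\}.$$

Then $W_0=(b+1)/(p+1)$. With probability $q^{-b}$ all the $w_n$ equal $1/q$, and then every $K(\Gamma_j-\Gamma_i)$ is at least $1/2$. Therefore

$$C_p\ge\frac W{W_0}\ge\frac1{2(b+1)}\Big(\sum_{j=0}^bq^{-j/(p+1)}\Big)^{p+1}\ge\frac1{2(b+1)}\Big(\frac{(1-1/q)(p+1)}{\ln q}\Big)^{p+1}.$$

Taking $p$-th roots in both parts proves the asymptotic formula. ∎

## Appendix F: Proof of Theorem 4

Algorithm 1 is the rounding of the fractional schedule that puts mass $x_t$ on $r_t$. Write $d_t=e_{r_t}x_t-E_{\max}$.

**Part 1: A sample-path comparison.** By step 2 and the continuity of $k$, we have $\sigma^\star h_t^2/2\le\pi_t$, with equality if $x_t>0$. Lemma 4 then gives, for every binary $\zeta$,

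$$\Phi_T(x)+\sum_{t<T}\pi_tx_t\le\rho^\star\Phi_T(\zeta)+\sum_{t<T}\pi_t\zeta_t .\tag{16}$$

**Part 2: The multiplier is bounded.** Choose an integer $l\ge e_{\max}/E_{\max}$, and put $\bar c=\sigma^\star l^2k(0)^2/(2e_{\min})$.

If $c_t\ge\bar c$ and $x_t>0$, then $h_t\ge lk(0)$. So at least $l$ indices $i<t$ satisfy $A_t-A_i<1$, which implies $A_t-A_{t-l}<1$.

Consider a maximal run of slots with $c_t\ge\bar c$. Any block of at most $l$ consecutive slots in the run has total mass below $1$, by the last inequality applied to its final slot of positive mass. The partial sums of $d_t$ along the run are therefore at most $e_{\max}$. By summation by parts, so are those of $d_t/\sqrt t$.

The run starts below $\bar c+e_{\max}$. Hence $c_t\le C:=\bar c+2e_{\max}$ for all $t$.

**Part 3: The energy constraint.** Step 4 implies

$$d_t\le\sqrt t\,(c_{t+1}-c_t),\qquad2c_td_t\ge\sqrt t\,(c_{t+1}^2-c_t^2)-d_t^2/\sqrt t .$$

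Both $c_t$ and $d_t$ are bounded by constants. Summation by parts gives

$$\sum_{t<T}d_t\le C\sqrt T,\qquad\sum_{t<T}c_td_t\ge-O(\sqrt T).\tag{17}$$

The first bound and Lemma 1 prove feasibility.

**Part 4: Comparison with a plan-aware policy.** Fix a feasible plan-aware policy with schedule $\xi$ and average AoI $\lambda<\infty$. Put

$$\Lambda=\limsup_{T\to\infty}\frac{\rho^\star V_T(\xi)+\gamma B_T(\xi)}T .$$

For $c\in[0,C]$, let $\pi_t(c)=\min_{r\in\mathcal R_t}(ce_r+\gamma m_r/2)$ and

$$\Psi_{s,n}(c)=\min_{\zeta\in\{0,1\}^{n-1}}\Big[\rho^\star\Phi_n(\zeta)+\sum_{j=1}^{n-1}\pi_{s+j}(c)\,\zeta_j\Big].$$

Cutting a gap can only decrease $\Phi$, so $\Psi_{s,n+n'}\ge\Psi_{s,n}+\Psi_{s+n,n'}$. Taking $\zeta\equiv1$ shows that $0\le\Psi_{s,n}=O(n)$.

Kingman's theorem [17] states that a non-negative superadditive process over a stationary ergodic sequence, with mean $O(n)$, converges in $L^1$ to a constant after division by $n$. Taking $\zeta=\xi$ shows that here the constant is at most $\Lambda+cE_{\max}$.

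The functions $\Psi_{0,n}/n$ are $e_{\max}$-Lipschitz in $c$. Approximating $[0,C]$ by finite grids therefore gives

$$\varepsilon_n:=\mathbb E\sup_{0\le c\le C}\big(\Psi_{0,n}(c)/n-\Lambda-cE_{\max}\big)^+\longrightarrow0 .$$

Fix $n$, and let $T$ be a multiple of $n$. In (16), take $\zeta_s=1$ at positive multiples of $n$. Inside the block starting at $s$, let $\zeta$ be a minimizer for $\Psi_{s,n}(c_{s+1})$. Within that block, $|c_t-c_{s+1}|=O(n/\sqrt{s+1})$. Taking expectations and using stationarity,

$$V_T(x)+\gamma B_T(x)+\mathbb E\sum_{t<T}c_te_{r_t}x_t\le T\big(\Lambda+\varepsilon_n+O(1/n)\big)+E_{\max}\,\mathbb E\sum_{t<T}c_t+o(T).$$

By (17), the two terms containing $c_t$ can be dropped at a cost of $o(T)$. Since $V_T$ and $B_T$ increase with $T$, the restriction to multiples of $n$ does not affect the upper limit. Letting $T\to\infty$ and then $n\to\infty$ gives

$$\limsup_{T\to\infty}\frac{V_T(x)+\gamma B_T(x)}T\le\Lambda .$$

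**Part 5: Conclusion.** If $\gamma=0$, Lemma 2 gives $\Lambda\le\rho^\star(\lambda-\mu_{\min})$, and (3) yields (5). If $\delta=0$, all delays vanish and (4) coincides with (5).

For $\delta>0$ and the stated $\gamma$, combine (2) with $4\sqrt{VB}\le2\theta V+2B/\theta$ to get

$$J_T\le(1+2\theta)\big(V_T(x)+\gamma B_T(x)\big).$$

Lemma 2 gives $\Lambda\le(\rho^\star+\gamma\delta^2)\lambda$, and

$$(1+2\theta)(\rho^\star+\gamma\delta^2)=\rho^\star+4\delta\sqrt{\rho^\star}+3\delta^2 .$$

This proves (4). Algorithm 1 does not depend on $\xi$, so we may let $\lambda\downarrow\lambda_{\rm pl}$ in both bounds. ∎
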